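# Size versus Strength of Linear Formulations for Minimum-Energy Multicasting and Steiner Arborescences

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicommodity flow models for multicasting give much better lower bounds than single-commodity models, but they are larger by a factor equal to the number $k$ of destinations. We show that this cost is unavoidable in the worst case. Our bounds apply to all linear formulations whose constraints do not depend on the numerical values of the costs.

For $k\le n/2$ there are wireless networks on $n$ nodes, with general power requirements, on which every formulation as strong as the lifted multicommodity flow model has $\Omega(kn^2)$ inequalities. This matches the size of that model.

We then determine what can be saved by accepting a weaker bound. For Steiner arborescences in the complete digraph, suppose that $1\le\rho\le k$ and $k\rho^{10}\le n/2$. The least size of a formulation whose bound is always within a factor $\rho$ of the multicommodity flow bound is then $kn^2/\rho$, up to a factor $O(\log^6 n)$. For wireless networks with $m$ usable links, the corresponding worst-case size is $km/\rho$ when $k\rho^{10}\le\sqrt m/4$. In these ranges, merging the destinations into groups of size $\rho$ is essentially the best way to shrink the model.

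**Keywords:** ad hoc networks; multicasting; Steiner arborescence; integer programming; extended formulations

## 1 Introduction

In a wireless ad hoc network, one transmission is received by every node within range, and a longer range requires more power. The Minimum-Energy Multicast Problem (MEMP), studied by Wieselthier et al. [14], asks for a cheapest power assignment that lets a source reach $k$ given destinations, possibly through relays.

Das et al. [5] modelled MEMP with a single flow commodity. Bauer, Haugland and Yuan [1] used one commodity per destination and lifted the capacity constraints. They proved that the resulting model, **F2**, has the same linear programming bound as five other flow, cut and Steiner arborescence models. In their experiments with up to 20 nodes, its average gap was at most 2%, while the single-commodity bound was very poor. However, **F2** has order $kn^2$ constraints, and none of their instances with 100 nodes and 50 destinations could be solved. Wong's multicommodity flow model for Steiner arborescences [15] has the same order of size.

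This leaves two questions. Can the strength of these models be obtained from a smaller linear program? If not, how much strength must be given up for a given reduction in size?

Lower bounds on the size of arbitrary formulations go back to Yannakakis [16], and Braun et al. [2] extended his framework to approximations. Strong results are known for hard problems such as maximum clique [3] and constraint satisfaction [4]. For connectivity problems with compact flow models, the first such result is recent. Pelleriti and Pokutta [10] proved that the spanning tree polytope of $K_n$ needs $\Omega(n^3/\log^7n)$ inequalities, so Martin's formulation [8] is nearly optimal. Earlier, Pokutta [11] had treated exact and approximate *symmetric* formulations of that polytope.

The bound in [10] concerns exact descriptions, with every node a destination and every edge bought separately. Simulating each edge by a wireless relay turns it into a bound of order at most $N^{3/2}$ on $N$ nodes. This is less than the number of design variables of **F2** on a complete network.

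In this paper we prove the following, without any symmetry assumption.

1. For $k\le n/2$, the size of **F2** is optimal up to a constant factor on a suitable complete wireless network (Theorem 1).
2. For Steiner arborescences with $k\rho^{10}\le n/2$, a bound within a factor $\rho$ of Wong's requires $\Omega(kn^2/(\rho\log^6n))$ inequalities (Theorem 2). For $\rho\le k$, size $O(kn^2/\rho)$ suffices.
3. The same trade-off holds for MEMP in terms of the number $m$ of usable links, when $k\rho^{10}\le\sqrt m/4$ (Corollary 2).

The second result is the main one. When $k^{11}\le n/2$, it covers the whole range from $k$ commodities down to one. The product of size and loss is then at least $kn^2$, up to logarithmic factors, whatever auxiliary variables are used.

Two ideas in its proof have been used before. Chan et al. [4] use the fact that the terms of a nonnegative factorization look simple on a random small set of coordinates. Pelleriti and Pokutta [10] choose one tree after the factorization is fixed, and compare cuts that differ in the ends of an edge. The linear dependence on $\rho$ comes from two further ingredients: a signed average along a path (Lemma 2), and a count of the destinations that can share a term (Lemma 3).

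Section 2 gives the definitions, and Section 3 the upper bound. Section 4 treats formulations as strong as **F2**. Section 5 states the trade-off, which is proved in Section 6.

## 2 Preliminaries

A *network* has a node set, a source $i_0$, and a set $D$ of $k$ destinations. Each node $i$ has a list $\pi_i(1),\pi_i(2),\dots$ of the nodes that it can reach, in order of increasing power. Each list entry is a *link*, and $m$ is the number of links. The network is *complete* if every list contains all other nodes, as in [1].

A *design* assigns a level $h_i\ge0$ to each node $i$, which then *reaches* the first $h_i$ nodes of its list. The design is *feasible* if every destination can be reached from $i_0$ by a sequence of such steps. A *cost vector* $c$ satisfies $0=c_{i0}\le c_{i1}\le c_{i2}\le\cdots$ for all $i$, and the cost of a design is $\sum_i c_{ih_i}$.

Let $f^d_{ih}$ denote the flow for destination $d$ on the link $(i,\pi_i(h))$. The relaxation of **F2** is

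$$
\begin{aligned}
[\mathbf{F2}]\quad \min\ &\sum_{i,h}c_{ih}y_{ih}\\
\text{s.t. }&\sum_{h'\ge h}f^d_{ih'}\le\sum_{h'\ge h}y_{ih'}\qquad\forall\, i,\ h,\ d\in D, \qquad (1)\\
&f^d\text{ is a unit flow from }i_0\text{ to }d,\qquad f,y\ge0.
\end{aligned}
$$

Its value is denoted $\zeta(\mathbf{F2})$, and it has $O(km)$ inequalities. Upper bounds on $y$ do not affect the value (see the proof of [1, Proposition 1]).

A *formulation* for a network consists of:

- a polyhedron $P$, of any dimension, given by equations and inequalities;
- a point $p(y)\in P$ for every feasible design $y$;
- an affine function $\varphi_c$ for every cost vector $c$, such that $\varphi_c(p(y))$ is the cost of $y$.

Its *size* is the number of inequalities, and its *bound* is $\inf_P\varphi_c$. It has *loss at most* $\rho$ if its bound is at least $\zeta(\mathbf{F2})/\rho$ for every $c$.

The constraints may depend in any way on the lists and on $D$, but not on the values in $c$. Some such restriction is needed, since otherwise one inequality could state the optimal cost. All multicommodity flow, cut and Steiner models in [1] are formulations in this sense.

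In the *Steiner arborescence problem* on a digraph, the feasible solutions are the arborescences rooted at $i_0$ that contain $D$. The costs are arc weights $w\ge0$. Wong's model **W** minimizes $\sum_aw_ay_a$ subject to the existence of a unit flow $f^d\le y$ from $i_0$ to each $d\in D$. Formulations and their loss are defined as above, with **W** in place of **F2**.

All our lower bounds use *cut costs*. Let $C$ be a node set that contains a destination but not $i_0$. In MEMP, a node outside $C$ pays 1 if it reaches a node of $C$, and nothing else is charged. A unit flow must enter $C$, so (1) gives $\zeta(\mathbf{F2})\ge1$. In the Steiner problem, the arcs entering $C$ cost 1 and all others cost 0, so $\zeta(\mathbf W)\ge1$.

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices whose sum it is. The following is standard [2, 16].

**PROPOSITION 1.** *Suppose that a formulation has size $r$ and loss at most $\rho$. Consider the matrix with a row for each cut $C$ and a column for each feasible solution, whose entries are the cut cost minus $1/\rho$. Its nonnegative rank is at most $r+1$.*

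*Proof.* For a cut cost $c$, the function $\varphi_c-1/\rho$ is nonnegative on $P$. By Farkas' lemma, it agrees on $P$ with a nonnegative combination of the constant 1 and the $r$ slacks. Evaluating at the points $p(y)$ gives the factorization. □

## 3 Flow Formulations with Grouped Destinations

Aggregating commodities is a familiar way to trade strength for size, and tunable formulations are discussed by Van Vyve and Wolsey [13]. We record the version that our lower bound matches.

**PROPOSITION 2.** *For $1\le\rho\le k$, every network with $m$ links has a formulation of size $O(km/\rho)$ and loss at most $\rho$. The same holds for the Steiner arborescence problem on a digraph with $m$ arcs.*

*Proof.* Partition $D$ into at most $3k/\rho$ groups of at most $\rho$ destinations each. For each group $g$, introduce one flow $f^g$ that sends a unit from $i_0$ to every member of $g$. Replace (1) by

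$$\sum_{h'\ge h}f^g_{ih'}\le|g|\sum_{h'\ge h}y_{ih'}.$$

A feasible design satisfies these constraints: take a simple path to each destination, and add the paths within each group.

Conversely, $f^g$ can be decomposed to give a unit flow $f^d\le f^g$ for each $d\in g$. These flows and $\rho y$ are feasible in **F2**, so the loss is at most $\rho$. For the Steiner problem, use the constraints $f^g\le|g|y$. □

## 4 Formulations as Strong as F2

For spanning trees, arguments based on the zero pattern of the matrix in Proposition 1 cannot give more than $O(n^2\log n)$ [7]. For wireless multicasting, a fooling set (see [6]) already gives the right order of magnitude.

**THEOREM 1.** *Let $q=\lfloor(n-k-1)/4\rfloor\ge2$. There is a complete network with $n$ nodes and $k$ destinations on which every formulation with loss at most 1 has size at least $kq(q-1)-1$. In particular, for $k\le n/2$ the worst-case size needed is $\Theta(kn^2)$.*

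*Proof.* Use the source, the destinations $t_1,\dots,t_k$, and nodes $r_u,a_u,b_u,v_u$ for $u=1,\dots,q$. Any remaining nodes play no role. The lists begin as follows and are completed arbitrarily.

| Node | Start of its list |
|---|---|
| $i_0$ | $r_1,\dots,r_q$ |
| $r_u$ | $a_u,b_u$ |
| $a_u$ | $v_1,\dots,v_q$ |
| $b_u$ | $t_1,\dots,t_k$ |
| $v_u$ | $t_k,\dots,t_1$ |

For $1\le u,\kappa\le q$ and $0\le j\le k$, let $y(u,\kappa,j)$ be the design with these five transmissions:

- $i_0$ reaches $r_1,\dots,r_q$;
- $r_u$ reaches $a_u$ and $b_u$;
- $a_u$ reaches $v_1,\dots,v_\kappa$;
- $b_u$ reaches $t_1,\dots,t_j$;
- $v_\kappa$ reaches $t_{j+1},\dots,t_k$.

This design is feasible. Consider the cuts

$$C(s,\tau,h)=\{a_s,b_s\}\cup\{v_\tau,\dots,v_q\}\cup\{t_h\}.$$

Write $[\,\cdot\,]$ for the indicator of a statement. The cut cost of $y(u,\kappa,j)$ is

$$[u=s]+[u\ne s]\big([\kappa\ge\tau]+[j\ge h]\big)+[\kappa<\tau][j<h].$$

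Subtracting 1 gives the matrix entry

$$
\begin{cases}
[\kappa<\tau]\,[j<h],&u=s,\\
[\kappa\ge\tau]\,[j\ge h],&u\ne s.
\end{cases}
$$

For $1\le s\le q$, $2\le\tau\le q$ and $1\le h\le k$, mark the entry in row $C(s,\tau,h)$ and column $y(s,\tau-1,h-1)$. Every marked entry equals 1.

Now take two different triples $(s,\tau,h)$ and $(s',\tau',h')$, and consider the entry in the row of the first and the column of the second. If $s=s'$, it is positive only when $\tau'\le\tau$ and $h'\le h$. If $s\ne s'$, it is positive only when $\tau'>\tau$ and $h'>h$. In neither case can the condition also hold with the two triples exchanged.

Hence one of the two cross entries is zero, and no nonnegative rank-one summand is positive at two marked entries. There are $kq(q-1)$ marked entries, so Proposition 1 gives the lower bound. The upper bound is the size of **F2**. □

## 5 Steiner Arborescence Models

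For $\rho>1$, the matrix in Proposition 1 has no zeros, and the argument of Section 4 is no longer available. Our main result handles this case.

**THEOREM 2.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $k\ge1$, $\rho\ge1$ and $k\rho^{10}\le n/2$. Consider the Steiner arborescence problem on the complete digraph with $n$ nodes and $k$ destinations, and the cuts that contain exactly one destination. The corresponding matrix in Proposition 1 has nonnegative rank at least*

$$c_0\,\frac{kn^2}{\rho\,\log^2(2\rho)\,\log^4n}.$$

*Hence every formulation with loss at most $\rho$ has size $\Omega\big(kn^2/(\rho\log^6n)\big)$.*

For these cut costs the optimum equals 1, as the star rooted at $i_0$ shows. Thus any smaller formulation has an integrality gap above $\rho$ on a 0/1 cost vector for which Wong's model is exact.

**COROLLARY 1.** *Let $n\ge n_0$ and $k^{11}\le n/2$. For every $\rho\in[1,k]$, the least size of a formulation with loss at most $\rho$ on the complete digraph is $\Omega(kn^2/(\rho\log^6n))$ and $O(kn^2/\rho)$.*

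*Proof.* Combine Theorem 2 and Proposition 2. □

**COROLLARY 2.** *Let $m$ be sufficiently large, $1\le\rho\le k$ and $k\rho^{10}\le\sqrt m/4$. There is a wireless network with $k$ destinations and at most $m$ links on which every MEMP formulation with loss at most $\rho$ has size $\Omega(km/(\rho\log^6m))$. Size $O(km/\rho)$ suffices for every such network.*

*Proof.* Take the complete digraph on $n=\lfloor\sqrt{m/2}\rfloor$ nodes, so that $k\rho^{10}\le n/2$. Add a relay node for each arc. The list of an original node consists of the relays of its outgoing arcs. The list of a relay consists of the head of its arc. There are $2n(n-1)\le m$ links.

An arborescence $T$ gives a feasible design: its nodes reach all their relays, and the relays of its arcs reach their heads. Given a cut $C$ of the digraph, add to it the relays of all arcs whose tails lie in $C$. The nodes charged by this enlarged cut are exactly the relays of the arcs of $T$ that enter $C$.

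The matrix of Theorem 2 is therefore a submatrix of the MEMP matrix. Apply Propositions 1 and 2. □

## 6 Proof of Theorem 2

We fix a factorization and test it on one random arborescence with slightly more than $\rho$ branches. On the path to a typical destination, terms of total weight at least $1/(2\rho)$ must respond to an arc that *leaves* the cut. However, a cut can be left along all branches at once while it is entered only twice. This forces such terms to concentrate on few destinations, so a typical arc needs about $k/\rho$ of them.

Throughout, $n$ is sufficiently large and all implied constants are absolute. Let $W$ be the set of nodes other than the source and the destinations, and let $N=|W|\ge n/3$. Put

$$\delta=\frac1\rho,\qquad H=\lceil\log_2(8\rho)\rceil,\qquad \ell=2H-1,\qquad Z=\lceil200\rho\ell\rceil,\qquad M=Z\ell+1,$$

$$\Lambda=\lceil10\log_2n\rceil,\qquad \gamma=\frac{\delta}{400M},\qquad \sigma=\frac{\Lambda M^2}{N-2}.$$

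Since $\rho\le n^{1/10}$, we have $M\le N-2$ and $\sigma\le1/4$.

**Fourier estimates.** Identify subsets $S\subseteq W$ with their 0/1 vectors. For a function $F$ of $S$, let $\hat F(Y)$ be the uniform average of $F(S)(-1)^{|S\cap Y|}$. Its mean is $\mu(F)=\hat F(\emptyset)$.

For $U\subseteq W$ and a *pattern* $\psi\in\{0,1\}^U$, let $F[\psi]$ be the average of $F$ over the sets that agree with $\psi$ on $U$. Then

$$F[\psi]=\sum_{Y\subseteq U}\hat F(Y)(-1)^{\sum_{u\in Y}\psi_u}.\tag{2}$$

For an ordered pair $e=(u,v)$, we denote the four such averages by $F[e{:}00]$, $F[e{:}01]$, $F[e{:}10]$ and $F[e{:}11]$. Thus $10$ means that the arc $e$ leaves $S$. We write $\hat F(e)=\hat F(\{u,v\})$.

Call $e$ *strong* for a positive function $F$ if $|\hat F(e)|\ge\mu(F)/3$. By (2),

$$F[e{:}01]+F[e{:}10]\ge2\big(F[e{:}00]+F[e{:}11]\big)\quad\Longrightarrow\quad e\text{ is strong for }F.\tag{3}$$

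Given $U$, and a pair $e$ inside $U$, define

$$R_3(F)=\sum_{Y\subseteq U,\ |Y|\ge3}|\hat F(Y)|,\qquad R_e(F)=\sum_{Y\subseteq U,\ Y\not\subseteq e}|\hat F(Y)|.$$

By (2), $F[\psi]$ differs from $F[e{:}\psi_u\psi_v]$ by at most $R_e(F)$.

Call $F$ *tame* if it is positive and $\max F\le2^\Lambda\min F$. Sums and restrictions of tame functions are tame.

**LEMMA 1.** *Let $F$ be tame with mean $\mu$, and let $U$ be a uniformly random $M$-subset of $W$.*

*(a) At most $8\Lambda^2/\theta^2$ ordered pairs satisfy $|\hat F(e)|\ge\theta\mu$. In particular, at most $72\Lambda^2$ are strong.*

*(b) $\Pr[R_3(F)>\gamma\mu]\le16\sigma^3/\gamma^2$.*

*(c) For a fixed pair $e$, $\Pr[R_e(F)>\gamma\mu\mid e\subseteq U]\le256\sigma/\gamma^2$.*

*Proof.* The hypercontractive inequality [9, Chapter 9] states that

$$\sum_Y\vartheta^{|Y|}\hat F(Y)^2\le\|F\|_{1+\vartheta}^2\qquad(0\le\vartheta\le1).$$

For $\vartheta=1/\Lambda$, tameness gives $\mathbb E F^{1+\vartheta}\le2\mu^{1+\vartheta}$. Hence

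$$\sum_{|Y|=p}\hat F(Y)^2\le4\Lambda^p\mu^2\qquad\text{for all }p.\tag{4}$$

The case $p=2$ proves (a).

List the elements of $U$ in random order. Any $p$ positions then hold a uniformly random $p$-subset of $W$. By (4) and Minkowski's inequality, the random variable $\sum_{Y\subseteq U,|Y|=p}|\hat F(Y)|$ has $L^2$-norm at most

$$\binom Mp\cdot2\mu\,\Lambda^{p/2}\binom Np^{-1/2}\le2\mu\sigma^{p/2}.$$

The sum over all $p\ge p_0$ therefore has norm at most $4\mu\sigma^{p_0/2}$. Taking $p_0=3$ and applying Markov's inequality to the square proves (b).

For (c), consider the four restrictions of $F$ obtained by fixing the two coordinates in $e$. For $Y'\subseteq e$ and $Y''\subseteq W\setminus e$, the coefficient $\hat F(Y'\cup Y'')$ is a signed average of their coefficients at $Y''$. So $R_e(F)$ is at most the sum of the absolute coefficients of the four restrictions on nonempty subsets of $U\setminus e$.

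Apply the preceding estimate on $W\setminus e$ with $p_0=1$. The four means sum to $4\mu$, so the conditional $L^2$-norm of $R_e(F)$ is at most $16\mu\sqrt\sigma$. This gives (c). □

**A signed average on a path.** Define probabilities $q_0,\dots,q_\ell$ by

$$q_d=2^{d-H-1}\quad(1\le d\le H),\qquad q_d=1-2^{H-d-1}\quad(H\le d\le\ell),\qquad q_0=q_1.$$

They satisfy $q_0=1-q_\ell\le\delta/8$ and

$$0\le q_d-q_{d-1}\le\tfrac12\min\{q_d,\ 1-q_{d-1}\}.\tag{5}$$

Let $\xi_0,\dots,\xi_\ell$ be independent bits with $\Pr[\xi_d=1]=q_d$. For a function $\phi(\xi)$, let $\phi_d(\alpha\alpha')$ be its expectation given $(\xi_{d-1},\xi_d)=(\alpha,\alpha')$. Put $c_d=(1-q_{d-1})q_d$ and

$$L(\phi)=\mathbb E\phi+\sum_{d=1}^\ell c_d\big(\phi_d(00)+\phi_d(11)-\phi_d(01)-\phi_d(10)\big).\tag{6}$$

**LEMMA 2.** *We have $L(1)=1$, $\sum_dc_d\le3$ and $|L(\phi)|\le13\max|\phi|$. If $\phi$ depends only on $(\xi_{d-1},\xi_d)$, then*

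$$L(\phi)=(1-q_{d-1})\phi(00)+q_d\,\phi(11)-(q_d-q_{d-1})\phi(10).\tag{7}$$

*Moreover,*

$$L\Big(\xi_0+\sum_{d=1}^\ell(1-\xi_{d-1})\xi_d+1-\xi_\ell\Big)\le\delta/4.\tag{8}$$

*Proof.* Use $c_d\le q_d$ for $d\le H$ and $c_d\le1-q_{d-1}$ for $d>H$. Summing the two geometric series gives $\sum_d c_d\le3$, and the bound on $|L|$ follows. Clearly $L(1)=1$.

If $\phi$ depends only on $(\xi_{d-1},\xi_d)$, all summands in (6) other than the $d$-th vanish. Collecting coefficients gives (7).

By (7), $L$ vanishes on each $(1-\xi_{d-1})\xi_d$. The left side of (8) therefore equals $q_0+1-q_\ell\le\delta/4$. □

**The factorization.** For $t\in D$, $S\subseteq W$ and a feasible arborescence $T$, let $J(t,S,T)$ be the number of arcs of $T$ that enter $S\cup\{t\}$. Suppose that

$$J(t,S,T)-\delta=\sum_{j=1}^rA_j(t,S)B_j(T),\qquad A_j,B_j\ge0,\qquad r\le c_1\frac{kn^2}{\rho\ell^2\Lambda^4},\tag{9}$$

where $c_1$ is a small absolute constant. It suffices to derive a contradiction.

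Discard zero terms and scale so that $\max A_j=1$. Then $B_j\le n$. Define the tame functions

$$F_{jt}(S)=A_j(t,S)+n^{-9},\qquad G_j=\sum_{t\in D}F_{jt},$$

with means $\mu_{jt}$ and $\mu_j$. For an ordered pair $e$, put

$$G_j^*(e)=G_j[e{:}00]+G_j[e{:}10]+G_j[e{:}11].$$

Call $t$ *heavy* for $(j,e)$ if $F_{jt}[e{:}10]>G_j^*(e)/(Z\Lambda)$. Fewer than $Z\Lambda$ destinations are heavy for any given $(j,e)$.

**LEMMA 3.** *For each $j$, there are at most $648Z\Lambda^3$ pairs $(t,e)$ such that $e$ is strong for $F_{jt}$ and $t$ is heavy for $(j,e)$.*

*Proof.* Suppose first that $G_j^*(e)\ge\mu_j/2$. A heavy $t$ then satisfies

$$\mu_{jt}\ge\tfrac14F_{jt}[e{:}10]>\frac{\mu_j}{8Z\Lambda}.$$

Since $\sum_t\mu_{jt}=\mu_j$, at most $8Z\Lambda$ destinations have so large a mean. Each has at most $72\Lambda^2$ strong pairs.

Suppose instead that $G_j^*(e)<\mu_j/2$. The four averages of $G_j$ on $e$ sum to $4\mu_j$, so $G_j[e{:}01]>7\mu_j/2$. By (3), $e$ is strong for $G_j$. There are at most $72\Lambda^2$ such pairs $e$, each with at most $Z\Lambda$ heavy destinations. □

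**The arborescence.** Choose a uniformly random sequence of $M$ distinct nodes of $W$. Name them $z$ and $u_{b,d}$, for $1\le b\le Z$ and $1\le d\le\ell$, and let $U$ be their set. Put $u_{b,0}=z$ and $e_{b,d}=(u_{b,d-1},u_{b,d})$.

Independently, give each destination $t$ a uniformly random branch $\beta(t)\in\{1,\dots,Z\}$. The arborescence $T$ consists of the arc $(i_0,z)$, all arcs $e_{b,d}$, and all arcs $(u_{\beta(t),\ell},t)$. We call $e_{\beta(t),1},\dots,e_{\beta(t),\ell}$ the *arcs of $t$*.

Call $t$ *good* if the following hold for every $j$.

- **(G1)** $R_3(F_{jt})\le\gamma\mu_{jt}$.
- **(G2)** If an arc $e$ of $t$ has $|\hat F_{jt}(e)|\ge\gamma\mu_{jt}$, then $R_e(F_{jt})\le\gamma\mu_{jt}$ and $R_e(G_j)\le\gamma\mu_j$.
- **(G3)** If an arc $e$ of $t$ is strong for $F_{jt}$, then $t$ is not heavy for $(j,e)$.
- **(G4)** If $d\ge2$ and $e_{\beta(t),d}$ is strong for $F_{jt}$, then there is no $t'$ with $\beta(t')\ne\beta(t)$ such that $e_{\beta(t'),d}$ is strong for $F_{jt'}$.

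**LEMMA 4.** *If $c_1$ is small enough, $T$ can be chosen so that at least $k/2$ destinations are good and, for all $j$, $e$ and $b$,*

$$\sum_{\substack{t:\ \beta(t)=b\\ t\text{ not heavy for }(j,e)}}F_{jt}[e{:}10]\le\frac{6\,G_j^*(e)}Z.\tag{10}$$

*Proof.* Let $t$ be a uniformly random destination. Each of its arcs is a uniformly random ordered pair. Given that pair, the rest of $U$ is a uniform subset of the remaining nodes. For $d\ge2$, the $d$-th arcs of two different branches form a uniform sequence of four distinct nodes.

Union bounds give the following failure probabilities. The last column uses (9), together with $\sigma=O(\Lambda\rho^2\ell^4/n)$ and $1/\gamma=O(\rho^2\ell^2)$.

| Condition | By | Failure probability | Resulting bound |
|---|---|---|---|
| (G1) | Lemma 1(b) | $O(r\sigma^3/\gamma^2)$ | $O(c_1k\rho^9\ell^{14}/n)$ |
| (G2) | Lemma 1(a),(c) | $O(r\ell\Lambda^2\sigma/(\gamma^4N^2))$ | $O(c_1k\rho^9\ell^{11}/n)$ |
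| (G3) | Lemma 3 | $O(r\ell Z\Lambda^3/(kN^2))$ | $O(c_1)$ |
| (G4) | Lemma 1(a) | $O(r\ell k\Lambda^4/N^4)$ | $O(c_1k^2/n^2)$ |

Since $\ell^{14}=O(\rho)$ and $k\rho^{10}\le n/2$, all four are $O(c_1)$. For small $c_1$, the expected fraction of destinations that are not good is at most $1/8$. By Markov's inequality, at least half are good with probability at least $3/4$.

The left side of (10) is a sum of independent variables in $[0,\omega]$, where $\omega=G_j^*(e)/(Z\Lambda)$. Its mean is at most $\Lambda\omega$. By Chernoff's bound, such a sum exceeds $6\Lambda\omega$ with probability at most $2^{-6\Lambda}\le n^{-60}$. There are at most $n^6$ triples $(j,e,b)$, so both requirements hold together with positive probability. □

Fix such a $T$ and write $B_j=B_j(T)$. The number $J(t,S,T)$ depends on $S$ only through its pattern $\psi$ on $U$, so we write it as $J(t,\psi)$. Averaging (9) gives

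$$\sum_jB_jF_{jt}[\psi]=J(t,\psi)-\delta+\epsilon,\qquad\text{where }\ \epsilon=n^{-9}\sum_jB_j\le\frac{\delta}{100}.\tag{11}$$

Since $J(t,\psi)\le M+1$, averaging over $\psi$ gives

$$\sum_jB_j\mu_{jt}\le2M.\tag{12}$$

For $2\le d\le\ell$, define

$$X_{jtd}=\begin{cases}F_{jt}[e_{\beta(t),d}{:}10],&\text{if }e_{\beta(t),d}\text{ is strong for }F_{jt},\\0,&\text{otherwise.}\end{cases}$$

**LEMMA 5.** *Every good destination $t$ satisfies $\sum_j\sum_{d\ge2}B_jX_{jtd}\ge\delta/2$.*

*Proof.* For $\xi\in\{0,1\}^{\ell+1}$, let $\psi(\xi)$ be the pattern that equals $\xi_d$ at $u_{\beta(t),d}$ for $0\le d\le\ell$, and is zero on the rest of $U$. Then $J(t,\psi(\xi))$ is the function inside $L$ in (8). Put $\phi^j(\xi)=F_{jt}[\psi(\xi)]$. Applying $L$ to (11) gives

$$\sum_jB_jL(\phi^j)\le-\tfrac34\delta+\epsilon.\tag{13}$$

We claim that, for every $j$,

$$L(\phi^j)\ge-\sum_{d\ge2}X_{jtd}-24\gamma\mu_{jt}.\tag{14}$$

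Write $F=F_{jt}$ and $\mu=\mu_{jt}$.

*Case 1: every arc $e$ of $t$ has $|\hat F(e)|<\gamma\mu$.* Expand $\phi^j$ by (2), and consider the $d$-th bracket in (6). The sets $Y$ of size at most two contribute exactly $4\hat F(e_{\beta(t),d})$ to it. By (G1), the larger sets contribute at most $4\gamma\mu$ in absolute value. Each bracket is therefore at least $-8\gamma\mu$. Since $\mathbb E\phi^j\ge0$ and $\sum_d c_d\le3$, we obtain (14).

*Case 2: some arc $e=e_{\beta(t),d}$ has $|\hat F(e)|\ge\gamma\mu$.* By (G2), $\phi^j(\xi)$ is within $\gamma\mu$ of $F[e{:}\xi_{d-1}\xi_d]$ for every $\xi$. Lemma 2 gives

$$L(\phi^j)\ge(1-q_{d-1})F[e{:}00]+q_dF[e{:}11]-(q_d-q_{d-1})F[e{:}10]-13\gamma\mu.$$

If $e$ is not strong, the first three terms have a nonnegative sum by (3) and (5). The same is true if $d=1$, because $q_0=q_1$. Otherwise their sum is at least $-F[e{:}10]=-X_{jtd}$. This proves (14).

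Combining (12), (13) and (14),

$$\sum_j\sum_{d\ge2}B_jX_{jtd}\ge\tfrac34\delta-\epsilon-48\gamma M\ge\delta/2.\qquad\square$$

*Proof of Theorem 2.* By Lemmas 4 and 5,

$$\sum_{t\text{ good}}\ \sum_j\sum_{d\ge2}B_jX_{jtd}\ge\frac{k\delta}4.\tag{15}$$

We now bound the same sum from above. For $0\le p\le\ell$, let $\psi_p$ be the pattern that equals 1 at $u_{b,d}$ exactly when $d\le p$, on every branch. The only arcs of $T$ that can enter the corresponding cut are $(i_0,z)$ and the arc into $t$. Hence $J(t,\psi_p)\le2$ for all $t$, and summing (11) over $t$ gives

$$\sum_jB_jG_j[\psi_p]\le2k.\tag{16}$$

Fix $j$ and $d\ge2$, and suppose that $X_{jtd}>0$ for some good $t$. By (G4), all such $t$ lie on one branch $b$. By (G3), none of them is heavy for $(j,e_{b,d})$. By (G2), $R_{e_{b,d}}(G_j)\le\gamma\mu_j$.

The patterns $\psi_{d-2}$, $\psi_{d-1}$ and $\psi_d$ restrict to $00$, $10$ and $11$ on $e_{b,d}$. Thus (10) gives

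$$\sum_{t\text{ good}}X_{jtd}\le\frac6Z\,G_j^*(e_{b,d})\le\frac6Z\Big(G_j[\psi_{d-2}]+G_j[\psi_{d-1}]+G_j[\psi_d]+3\gamma\mu_j\Big).$$

The inequality between the two outer expressions also holds if there is no such $t$.

Multiply it by $B_j$ and sum over $j$ and $d$. By (12), $\sum_jB_j\mu_j\le2Mk$. Together with (16), this gives

$$\sum_{t\text{ good}}\ \sum_j\sum_{d\ge2}B_jX_{jtd}\le\frac{6\ell}Z\,(6k+6\gamma Mk)\le\frac{42\ell k}Z\le0.21\,k\delta.$$

This contradicts (15), so no factorization (9) exists. Since $\ell=O(\log2\rho)$ and $\Lambda=O(\log n)$, the bound on the nonnegative rank follows. Proposition 1 gives the bound on the size. □

## 7 Conclusions

We have shown that the size of multicommodity flow models is the price of their strength. For $k\le n/2$, no linear formulation matches **F2** on all complete wireless networks with $o(kn^2)$ inequalities. For Steiner arborescences with $k\rho^{10}\le n/2$, giving up a factor $\rho$ in the bound saves at most a factor $\rho$ in size, apart from logarithms. The same holds for wireless networks with $m$ links when $k\rho^{10}\le\sqrt m/4$. For $\rho\le k$, grouping the destinations attains this saving.

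These are worst-case statements about constraints that are written down without knowledge of the cost values. They place no limit on cutting-plane methods or on cost-dependent preprocessing, and the networks we construct are not Euclidean.

Three questions remain open:

- Does Theorem 2 hold for all $1\le\rho\le k\le n/2$?
- Does its analogue hold for complete wireless networks on $n$ nodes? Theorem 1 covers only $\rho=1$ there.
- Does **F2** have optimal size for wireless broadcasting? Theorem 1 needs many nodes that are not destinations.
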